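# On the Complexity of Tikhonov and Proximal Subproblems for Pseudomonotone Equilibrium Problems with Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a $\delta$-solution of the Tikhonov or proximal subproblem, with parameter $\varepsilon$, of a Lipschitz pseudomonotone variational inequality on a polytope in $\mathbb R^n$. The values of the operator are known up to a sufficiently small absolute error. For the quadratic regularizer, this task is polynomial-time equivalent to a line-following problem lying between the classes PromiseUEOPL and UEOPL. The hardness occurs already in the plane, where the number of evaluations must be exponential in the length of $\varepsilon$ and $\delta$, however small the positive error is. In contrast, the unregularized problem is solvable in polynomial time, and so is the subproblem when values are available with arbitrary relative precision. For linear strongly monotone regularizers whose skew part grows with $n$, the hardness persists with $1/\varepsilon$ and $1/\delta$ polynomial in $n$. Consequences for equilibrium problems are given.

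*2020 Mathematics Subject Classification.* 90C33, 90C60, 47J06, 68Q17.

*Key words.* Pseudomonotone equilibrium problem, Tikhonov regularization, proximal point method, inexact data, computational complexity.

## 1. Introduction

We work in $\mathbb R^n$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The associated equilibrium problem is

$$\text{Find } x\in K \text{ such that } f(x,y)\ge 0\quad\forall y\in K. \tag{1}$$

For $f(x,y)=\langle F(x),y-x\rangle$ it is the variational inequality of the operator $F$.

Regularization replaces (1) by a sequence of subproblems. Given a guess $x^g\in K$, a parameter $\varepsilon>0$ and a tolerance $\delta>0$, one looks for a *$\delta$-solution*, that is, a point $x\in K$ with

$$f(x,y)+\varepsilon\langle M(x-x^g),y-x\rangle\ge-\delta\quad\forall y\in K. \tag{2}$$

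The usual, quadratic, regularizer has $M=I$. Any matrix with $\langle Mx,x\rangle=\|x\|^2$ gives another strongly monotone one. The Tikhonov method fixes $x^g$ and lets $\varepsilon\to0$, while the proximal point method takes the previous iterate as $x^g$. We translate so that $x^g=0$.

For pseudomonotone problems, convergence of these methods was studied by Hao [8], Tam, Yao and Yen [16], and Hung and Muu [11, 12]. Our starting point is [12]. It shows, for $M=I$, that arbitrary $\delta$-solutions converge to the solution of (1) nearest to the guess as $\varepsilon\to0$ and $\delta/\varepsilon\to0$. It also stresses that the subproblems may lose pseudomonotonicity, so that standard algorithms do not apply to them. Dinh and Muu [4] avoid the subproblems by treating the limit as a bilevel problem. More recent work concerns the existence of resolvents beyond monotonicity [2], or uses resolvents as a subroutine [15]. For the unregularized variational inequality, Anagnostides, Farina, Sandholm and Zhang [1] gave a polynomial-time algorithm under the Minty condition, which solvable pseudomonotone problems satisfy.

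These results leave open whether the difficulty noted in [12] is intrinsic. We answer this question for data known up to a small absolute error, which is the situation regularization is designed for. For Lipschitz pseudomonotone variational inequalities on polytopes we prove the following.

1. With $M=I$, finding a $\delta$-solution of (2) is polynomial-time equivalent to the problem LINE of Definition 2.3, a form of the Unique End of Potential Line problem [6] (Theorem 3.7). Hardness holds in the plane, together with an unconditional lower bound on the number of evaluations (Theorem 3.4).
2. With $M=I$, time polynomial in the input length, $1/\varepsilon$ and $1/\delta$ is sufficient. For matrices $M$ with a large skew part even this fails in the oracle model: $2^{\Omega(n^{1/6})}$ evaluations may be needed although $\|M\|$, $1/\varepsilon$ and $1/\delta$ are polynomial in $n$ (Theorem 3.9).
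3. With $M=I$ and values of arbitrary *relative* precision, the subproblem is solvable in polynomial time (Theorem 3.8).

Under absolute errors, both the original problem and the subproblems of a monotone problem remain solvable in polynomial time (Proposition 2.6). Thus regularizing a pseudomonotone problem can make it exponentially harder. The lower bounds hold at every positive error level. The third result shows that, for $M=I$, they do not extend to exact values.

Hiding a path in a continuous map is a technique of Hirsch, Papadimitriou and Vavasis [9], used for local search by Hubáček and Yogev [10]. The new requirement here is that the map be a fixed linear map plus a globally pseudomonotone one. This imposes a condition on every pair of points, however far apart they lie on the path.

Section 2 fixes the computational model. Section 3 contains the lower bound, the converse reduction, the case of other regularizers and the application to bifunctions.

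## 2. Preliminaries

**Definition 2.1.** An operator $F:K\to\mathbb R^n$ is

a) *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),x-y\rangle\le0$ for all $x,y\in K$;

b) *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),x-y\rangle\le0$ for all $x,y\in K$.

Multiplying a pseudomonotone operator by a positive function preserves pseudomonotonicity. Multiplying it by a nonnegative function gives a quasimonotone operator.

We use the following assumptions, in which the constants $1$ are normalizations.

(A₁) $K$ is a polytope with nonempty interior, given by rational linear inequalities, with $0\in K$ and $\operatorname{diam}K\le1$.

(A₂) $F$ is pseudomonotone and $1$-Lipschitz on $K$, and $\|F(x)\|\le1$.

(A₃) The available data $\widetilde F$ satisfy $\|\widetilde F(x)-F(x)\|\le\sigma$ on $K$.

**Definition 2.2.** An instance of TIK consists of a polytope $K$, rationals $\varepsilon,\delta\in(0,1]$, a rational matrix $M$ with $\langle Mx,x\rangle=\|x\|^2$ and $\|M\|\le n$, and a Boolean circuit that computes $\widetilde F(x)$ from a fixed number of binary digits of $x$. It is promised that (A₁)–(A₃) hold for some $F$ and some

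$$\sigma\le a^{33},\qquad a:=\frac{\varepsilon\delta}{100n}. \tag{3}$$

The task is to find $x\in K$ with $\langle\widetilde F(x)+\varepsilon Mx,y-x\rangle\ge-\delta$ for all $y\in K$.

Passing between $F$ and $\widetilde F$ changes the tolerance by at most $\sigma$. Numbers are written in binary, so polynomial time means polynomial dependence on $\log(1/\varepsilon)$ and $\log(1/\delta)$. In the *oracle model*, $\widetilde F$ is a black box and only its evaluations are counted. A method may then be randomized, and must succeed with probability at least $1/2$ on all admissible data.

**Definition 2.3.** An instance of LINE has *levels* $0,\dots,T$, where $T=2^N-1$, and *labels* in $\{0,1\}^N$. It consists of circuits $V,S,P$ and a label $v_0$, with the following promises.

(L₁) For each level $i$, at most one label $v$ satisfies $V(i,v)=1$. If there is one, it is denoted by $v_i$ and the level is *occupied*. Otherwise the level is *vacant*. Level $0$ is occupied by $v_0$, and level $T$ is vacant.

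(L₂) If $i$ and $i+1$ are occupied, then $S(i,v_i)=v_{i+1}$ and $P(i+1,v_{i+1})=v_i$.

The task is to find an *end*, that is, a pair $(i,v_i)$ such that $i$ is occupied and a neighbouring level is vacant.

Given $(i,v_i)$, one can decide whether each neighbouring level is occupied, and find its label, by applying $S$ or $P$ and then $V$. A *reduction* is a pair of polynomial-time maps, one taking promised instances to promised instances and the other taking solutions back.

**Remark 2.4.** The class UEOPL of [6] is defined by the following problem. Circuits describe a graph of directed paths with an integer potential. One must find the last vertex of a path, or evidence that the graph is not a single path along which the potential increases. Promising that no such evidence exists gives PromiseUEOPL.

A promised instance becomes an instance of LINE if each edge $u\to u'$ assigns the label $u$ to the levels from the potential of $u$ up to, but excluding, that of $u'$. Conversely, an instance of LINE is such a graph, with vertices $(i,v_i)$ and potential $i$. The only possible evidence is then the first vertex of a second path, which is an end. Hence LINE is PromiseUEOPL-hard and reduces to a problem in UEOPL. A polynomial-time algorithm for it would solve $P$-matrix linear complementarity problems in polynomial time [6], and would contradict the cryptographic assumptions of [10].

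We use the central-cut ellipsoid method in the following form.

**Proposition 2.5.** (See [7, Theorem 3.2.1].) *Let $W$ be a closed convex subset of the unit ball, of volume at least $2^{-p}$. Suppose that a polynomial-time routine, given a rational $z$, either stops or returns a rational $d\ne0$ with $\langle d,y-z\rangle\le0$ for all $y\in W$. Then a point at which the routine stops can be found deterministically in time polynomial in $n$, $p$ and the input length.*

We call such a $d$ a *valid cut*. A polytope satisfying (A₁) contains a ball of radius $2^{-p}$ with $p$ polynomial in its description length [7].

The next proposition adapts the argument of [1] to inexact data. Let $x^\dagger$ be the least-norm solution of the variational inequality of $F$. It is well defined because the solution set is nonempty, closed and convex [5].

**Proposition 2.6.** *Assume (A₁)–(A₃) with $\sigma\le\delta^2/32$ and $\delta\le1$, and let $\widetilde F$ be computable in polynomial time. Then one can find in polynomial time a point $x\in K$ such that*

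$$\langle\widetilde F(x),y-x\rangle\ge-\delta\quad\forall y\in K,\qquad\|x\|\le\|x^\dagger\|+\delta.$$

*Proof.* Let $W=x^\dagger+\frac{\delta^2}{32}(K-x^\dagger)$, and suppose first that a number $R\ge\|x^\dagger\|+\delta/2$ is given. If $z\notin K$ or $\|z\|>R$, the violated constraint gives a valid cut. Otherwise maximize $\langle\widetilde F(z),z-y\rangle$ over $y\in K$, and stop if the maximum is at most $\delta$.

If it is larger, take a maximizer $y$ and put $w=z+\frac\delta4(y-z)$. Then $\langle F(w),z-y\rangle\ge\delta/2$, and pseudomonotonicity gives $\langle F(w),w-x^\dagger\rangle\ge0$. Hence $\langle F(w),z-x^\dagger\rangle\ge\delta^2/8$, so $\widetilde F(w)$ is a valid cut.

By Proposition 2.5 the search succeeds within a known time for every such $R$. Bisection on $R\in[0,2]$, down to an interval of length $\delta/2$, finishes the proof. ■

As $\delta\to0$ these points converge to $x^\dagger$, the limit of the Tikhonov method. If $F$ is monotone, the proposition applies to $(F+\varepsilon M)/(1+n)$ and solves TIK in polynomial time.

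## 3. Main results

### 3.1. Hiding a line in a pseudomonotone operator

In this subsection $K=[-\frac1{2n},\frac1{2n}]^n$, and $Q\ge\max\{10,\|M\|\}$ is an integer. We call $x^1,\dots,x^m\in K$ a *chain* if

$$\|x^1\|^2\ge\frac2Q,\qquad\langle Mx^i,x^j-x^i\rangle\ge\frac2Q\quad\forall i<j. \tag{4}$$

Define $\gamma:[-1,m]\to K$ by $\gamma(t)=tx^1$ for $t\le1$, and by linear interpolation of $\gamma(k)=x^k$ for $t\ge1$. Put

$$h(t)=M\gamma(\max\{t,1\}),\qquad\ell_t(x)=\langle h(t),x-\gamma(t)\rangle,\qquad\rho=Q^{-8},\qquad\beta=Q^{-5}.$$

Then $M\gamma(t)=\min\{t,1\}h(t)$. Also $\|\gamma'\|\le1$, $\|h\|\le Q$ and $\|h'\|\le Q$. Derivatives in the parameter are taken at noninteger values.

**Lemma 3.1.** *For every chain there are a Lipschitz pseudomonotone operator $\nu:K\to\mathbb R^n$ and a function $\tau:K\to\mathbb R$ with the following properties. Let $t\in[0,m-1]$ and $U_t=\{x\in K:\|x-\gamma(t)\|<\rho\}$.*

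a) *For $x\in U_t$, the function $s\mapsto\ell_s(x)$ is strictly decreasing on $[t-\beta,t+\beta]$, and $\tau(x)$ is its zero in this interval.*

b) *On $U_t$ we have $\nu(x)=-h(\tau(x))$, and $\nu$ is $Q^3$-Lipschitz there.*

*Proof.* We first show that

$$\langle h(s),\gamma'(s)\rangle\ge\frac2Q,\qquad\ell_s(\gamma(t))\ge\frac{\min\{1,t-s\}}Q\quad(-1\le s\le t\le m). \tag{5}$$

For $s<1$ the first product is $\|x^1\|^2$. For $s\in(i,i+1)$ and $d=x^{i+1}-x^i$ it is $\langle Mx^i,d\rangle+(s-i)\|d\|^2$. This proves the first inequality, and also the second when $s$ and $t$ belong to one edge.

Suppose that $s\ge1$ and an integer lies strictly between $s$ and $t$. Write $\gamma(s)=\sum\alpha_ix^i$ and $\gamma(t)=\sum\alpha'_jx^j$ with the interpolation weights, so that $\alpha_i\alpha'_j>0$ implies $i\le j$. Since $z\mapsto\langle Mz,y-z\rangle$ is concave,

$$\ell_s(\gamma(t))\ge\sum_{i,j}\alpha_i\alpha'_j\langle Mx^i,x^j-x^i\rangle\ge\frac2Q\Big(1-\sum_k\alpha_k\alpha'_k\Big).$$

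The last bracket equals $1$ unless the two edges share a vertex $k$. In that case it is at least $\max\{k-s,t-k\}\ge(t-s)/2$. The remaining case $s<1<t$ follows from $\ell_s=\ell_1+(1-s)\|x^1\|^2$.

The hyperplanes $\ell_s=0$ may cross away from the path. We bend them into the boundaries of nested convex sets. Put $A=Q^2$ and

$$D_s(x)=\partial_s\ell_s(x)-A\ell_s(x),$$

which is affine in $x$. Let

$$\psi(u)=\begin{cases}u,&u\le-1/Q,\\ u-\frac Q2(u+1/Q)^2,&-1/Q\le u\le0,\\ -1/(2Q),&u\ge0.\end{cases}$$

This function is concave, has a Lipschitz derivative and is at most $-1/(2Q)$. Define

$$\Theta(x,t)=e^{A}\ell_{-1}(x)+\int_{-1}^te^{-As}\psi(D_s(x))\,ds\qquad(-1\le t\le m),$$

and extend $\Theta(x,\cdot)$ continuously to $\mathbb R$ with slope $-1$.

The function $\Theta$ is concave in $x$, and $\partial_t\Theta$ is bounded above by a negative constant. Both $\Theta$ and $\nabla_x\Theta$ are Lipschitz on bounded sets. Hence $\Theta(x,\tau(x))=0$ defines a Lipschitz function $\tau$ on $K$, and

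$$\nu(x):=-e^{A\tau(x)}\nabla_x\Theta(x,\tau(x))$$

is Lipschitz.

Suppose that $\langle\nu(x),y-x\rangle\ge0$. Concavity gives $\Theta(y,\tau(x))\le0$, so $\tau(y)\le\tau(x)$ and $\Theta(x,\tau(y))\ge0$. Concavity at $y$ now gives $\langle\nu(y),x-y\rangle\le0$. Thus $\nu$ is pseudomonotone.

Finally, let $t\in[0,m-1]$ and let $x\in\mathbb R^n$ satisfy $\|x-\gamma(t)\|<\rho$. By (5),

$$\partial_s\ell_s(x)=\langle h'(s),x-\gamma(s)\rangle-\langle h(s),\gamma'(s)\rangle\le Q\rho+Q\min\{1,|t-s|\}-\frac2Q. \tag{6}$$

For $s\le t$ we have $\ell_s(x)\ge\min\{1,t-s\}/Q-Q\rho$. For $t\le s\le t+\beta$ we have $\ell_s(x)\ge-Q(\rho+\beta)$. In both cases

$$D_s(x)\le(Q+Q^3)(\rho+\beta)-\frac2Q\le-\frac1Q.$$

So $\psi(D_s(x))=D_s(x)$ on $[-1,t+\beta]$, and integration gives $\Theta(x,s)=e^{-As}\ell_s(x)$ on that interval.

By (6), $\partial_s\ell_s(x)\le-1/Q$ on $[t-\beta,t+\beta]$. Since $|\ell_t(x)|\le Q\rho$, there is a zero within distance $Q^2\rho<\beta$ of $t$. It must be $\tau(x)$, and therefore $\nu(x)=-h(\tau(x))$. The same derivative bound and $\|h\|\le Q$ show that $\tau$ is $Q^2$-Lipschitz on $U_t$, which completes b). ■

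Let $\Lambda\subset[0,m-1]$ be a closed set containing $[0,1]$. We keep the operator only near $\gamma(\Lambda)$, by setting

$$\varphi(x)=2\max\Big\{0,\,1-\frac{\operatorname{dist}(x,\gamma(\Lambda))}\rho\Big\},\qquad\varepsilon=Q^{-10},\qquad F_0=\varepsilon\varphi\nu.$$

**Lemma 3.2.**

a) *The operator $F_0$ is quasimonotone, and it is a uniform limit of operators satisfying (A₂).*

b) *Suppose that $x\in K$ and $\langle F_0(x)+\varepsilon Mx,y-x\rangle\ge-2\varepsilon^3$ for all $y\in K$. Then $x\in U_t$ for some $t\in\Lambda$, while $\tau(x)>0$ and $\tau(x)\notin\Lambda$.*

*Proof.* a) Where $\varphi>0$, Lemma 3.1 shows that $\varphi\nu$ is bounded by $2Q$ and locally Lipschitz with constant $2Q/\rho+2Q^3\le3Q^9$. It is continuous and vanishes elsewhere. Since $K$ is convex, the norm and the Lipschitz constant of $F_0$ are at most $3/10$. For small $\xi>0$, the operator $\varepsilon(\varphi+\xi)\nu$ therefore satisfies (A₂), and it tends uniformly to $F_0$ as $\xi\to0$. Quasimonotonicity follows from $\varphi\ge0$.

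b) Division by $\varepsilon$ gives

$$\langle\varphi(x)\nu(x)+Mx,y-x\rangle\ge-Q^{-18}\quad\forall y\in K. \tag{7}$$

Note that $\varphi\ge9/5$ within distance $Q^{-9}$ of $\gamma(\Lambda)$, and that $0\in\gamma(\Lambda)$. If $\varphi(x)=0$, then $y=0$ gives $\|x\|\le Q^{-9}$, a contradiction. So $x\in U_t$ for some $t\in\Lambda$.

Write $\tau=\tau(x)$ and $u=x-\gamma(\tau)$. Then $\langle h(\tau),u\rangle=0$, and the left side of (7) equals

$$\langle Mu,y-x\rangle+\big(\min\{\tau,1\}-\varphi(x)\big)\ell_\tau(y). \tag{8}$$

The choice $y=\gamma(\tau)$ gives $\|u\|\le Q^{-9}$. Hence $\varphi(x)\ge9/5$ if $\tau\in\Lambda$. If $\tau\le0$, then (7) with $y=0$ reads $\|x\|^2+\varphi(x)\ell_\tau(0)\le Q^{-18}$. Since $\ell_\tau(0)\ge0$, we again get $\varphi(x)\ge9/5$.

In either case take $y=\gamma(\tau+1)$. By (5), expression (8) is at most $Q^{-8}-4/(5Q)$, which contradicts (7). ■

We now store labels in a chain. Let $m=BT+1$ for an integer $B\ge1$, and call the part of $\gamma$ over $[1+Bi,\,1+B(i+1)]$ the *$i$th leg*. An *encoding* assigns a chain to each sequence $v_0,\dots,v_T\in\{0,1\}^N$. We require that $n,M,Q,B$ depend only on $N$ and be computable in time polynomial in $N$, that $n$ and $B$ be polynomially bounded, and that the following hold.

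(E₁) The vertices of the $i$th leg are computable in polynomial time from $i,v_i,v_{i+1}$.

(E₂) A polynomial-time decoder, which does not know the labels, assigns to $x\in K$ a list of at most $18$ pairs. Whenever $x$ is within distance $1/Q$ of the $i$th leg, the list contains $(i,v_i)$ or $(i+1,v_{i+1})$.

**Proposition 3.3.** *Suppose that an encoding is given. Let $\varepsilon=Q^{-10}$, $\delta=\varepsilon^3$ and $0<\sigma\le a^{33}$.*

a) *LINE reduces to TIK with these $K,M,\varepsilon,\delta$ and error $\sigma$, in time polynomial in the input length and $\log(1/\sigma)$.*

b) *For $N\ge9$, every method in the oracle model needs more than $2^N/40$ evaluations.*

*Proof.* a) We may assume that level $1$ is occupied, since otherwise $(0,v_0)$ is an end. Give the vacant levels the zero label and form the chain. Call the $i$th leg *visible* if $i$ and $i+1$ are occupied. Let $\Lambda$ consist of $[0,1]$ and the parameters of the visible legs. The last leg is invisible, so $\Lambda\subset[0,m-1]$.

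To evaluate $F_0(x)$, run the decoder and test its pairs with $V$. Starting from each correct pair, explore two levels in each direction, stopping at a vacant level. By (E₁) and (E₂), this produces every visible leg within distance $\rho$ of $x$, together with the adjacent legs. The initial segment and the zeroth leg are known in advance.

Thus we can compute $\varphi(x)$. If it is positive, we also find $t\in\Lambda$ with $x\in U_t$, and then $\tau(x)$ by bisection, using Lemma 3.1. Since $F_0$ is $1$-Lipschitz, this gives a circuit of polynomial size with $\|\widetilde F-F_0\|\le\sigma/2$. By Lemma 3.2 a), the promise of TIK holds.

A solution $x$ of this instance satisfies the hypothesis of Lemma 3.2 b). Since $|\tau(x)-t|<1$, the point $x$ is within distance $\rho$ of a visible leg adjacent to an invisible one. Their common level is an end, and the exploration just described finds it.

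b) Let $v_0=0$, let $v_1,\dots,v_{T-1}$ be independent uniform labels, and let only level $T$ be vacant. The oracle returns $F_0(x)$, which is admissible for every $\sigma>0$. By averaging, it suffices to treat a deterministic method making $q\le2^N/40$ queries. We count its output as query $q+1$.

Consider a modified run in which, at query $j$, all listed pairs of level greater than $2j-1$ are discarded. The $j$th answer then depends only on labels up to level $2j+1$. So the $j$th query depends only on labels up to level $2j-1$, and each discarded pair is correct with probability at most $2^{-N}$.

Except with probability $18(q+1)2^{-N}<1/2$, no discarded pair is correct. Then the modified run is the true run, and the list of the output contains no correct pair above level $2q+1<T-2$. But by the proof of a), the list of every solution contains a correct pair at level $T-2$ or $T-1$. ■

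**Theorem 3.4.** *Let $n=2$, $K=[-\frac14,\frac14]^2$, $M=I$ and $\delta=\varepsilon^3$.*

a) *LINE reduces to TIK restricted to these instances.*

b) *There are arbitrarily small $\varepsilon$ such that, for every error level $\sigma>0$, every method in the oracle model needs at least $\varepsilon^{-1/50}$ evaluations.*

*Proof.* We construct an encoding with $B=2N$. Consider binary words made of two registers of $N$ bits. At the start of leg $i$, register $i\bmod2$ holds $v_i$ and the other is zero. In $N$ steps we write $v_{i+1}$ into the empty register, one bit at a time. In $N$ further steps we erase $v_i$.

This gives integers $w_1,\dots,w_m\in[0,4^N)$. Each word on leg $i$ contains $v_i$ or $v_{i+1}$ in full. Moreover $w_{k+1}-w_k\in\{0,\pm2^{j(k)}\}$, where $j(k)<2N$ depends only on $k$. Put

$$x^k=\Big(\frac{m+k}{8m},\ \frac{w_k}{16m4^N}\Big),\qquad Q=256m4^N.$$

Then $\|x^1\|^2\ge1/64$, and for $i<j$,

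$$\langle x^i,x^j-x^i\rangle\ge\frac1{64m}-\frac1{256m^2}\ge\frac2Q.$$

So (4) and (E₁) hold.

Suppose that $x=(x_1,x_2)$ is within $1/Q$ of $\gamma(t)$, where $t\in[k,k+1]$. The number $\hat t=8mx_1-m$ satisfies $|\hat t-t|\le8m/Q$, which leaves three candidates for $k$. For each there are three candidates for $d=w_{k+1}-w_k$. With the right choices,

$$\big|16m4^Nx_2-(\hat t-k)d-w_k\big|\le\frac{24m4^N}Q<\frac12,$$

so rounding recovers $w_k$. Reading both registers for each of the nine choices gives (E₂).

Proposition 3.3 now applies. For large $N$ we have $Q\le2^{4N}$, so $\varepsilon^{-1/50}=Q^{1/5}\le2^N/40$. ■

### 3.2. The converse reduction for the quadratic regularizer

Let an instance of TIK with $M=I$ be given, in any dimension. We parametrize regularized solutions by their norm, as in Ivanov's method of quasi-solutions [13]. With $a$ as in (3), put $\eta=a^{12}$ and

$$g_\mu(x)=\max_{y\in K}\langle F(x)+\mu x,x-y\rangle\qquad(\mu\ge0).$$

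Define $\widetilde g_\mu$ in the same way from $\widetilde F$. The function $g_\mu(x)$ is nonnegative, convex in $\mu$ and $2(1+\mu)$-Lipschitz in $x$, and $|g_\mu-\widetilde g_\mu|\le\sigma$. For $x,y\in K$, the quantity $\langle F(x),y-x\rangle$ is $2$-Lipschitz in $x$, and

$$\langle F(x),y-x\rangle\ge\frac\mu2\big(\|y-x\|^2+\|x\|^2-\|y\|^2\big)-g_\mu(x). \tag{9}$$

We say that $x\in K$ is

- *exact at $r$* if $\|x\|^2=r$ and $g_\mu(x)=0$ for some $\mu\ge\varepsilon$;
- *approximate at $r$* if $\big|\|x\|^2-r\big|\le\eta$ and $g_\mu(x)\le2\eta$ for some $\mu\ge\varepsilon$.

In the estimates below we use that $\varepsilon$, $\delta$ and $1/n$ are all at least $100a$.

**Lemma 3.5.** *Let $x$ be approximate at $r$, and let $r'>0$ satisfy $|r'-r|\le\eta$.*

a) *Every point that is approximate at $r'$ lies within distance $a^5$ of $x$.*

b) *If no point is exact at $r'$, then $g_\varepsilon(x)\le\delta/2$.*

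*Proof.* a) Let $x'$ be such a point. By pseudomonotonicity, one of $\langle F(x),x'-x\rangle$ and $\langle F(x'),x-x'\rangle$ is nonpositive. Applying (9) to it gives $\|x-x'\|^2\le3\eta+4\eta/\varepsilon\le a^{10}$.

b) The variational inequality of $F$ on the compact convex set $K'=\{y\in K:\|y\|^2\le r'\}$ has a solution $x'$. The origin is a Slater point for the norm constraint. Hence there is $\mu'\ge0$ with

$$g_{\mu'}(x')=0,\qquad\mu'(r'-\|x'\|^2)=0.$$

Since $x'$ is not exact at $r'$, we have $\mu'<\varepsilon$.

Shrinking $x$ towards the origin if necessary gives $\hat x\in K'$ with $\|\hat x-x\|\le\sqrt{2\eta}\le2a^6$. Pseudomonotonicity gives $\langle F(\hat x),x'-\hat x\rangle\le0$, so $\langle F(x),x'-x\rangle\le4a^6$. Choose $\mu\ge\varepsilon$ with $g_\mu(x)\le2\eta$. By (9),

$$\|x'-x\|^2\le2\eta+\frac2\varepsilon(4a^6+2\eta)\le a^2.$$

Therefore $g_{\mu'}(x)\le4a$. As $\mu'<\varepsilon\le\mu$, convexity in the parameter yields $g_\varepsilon(x)\le\max\{4a,2\eta\}\le\delta/2$. ■

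**Lemma 3.6.** *There is a deterministic polynomial-time procedure $\mathcal A(r,\bar x)$, defined for rational $r\ge a^2$ and $\bar x\in\mathbb Q^n$, which either fails or returns a point that is approximate at $r$. It does not fail if some point $x^*$ is exact at $r$ and $\|x^*-\bar x\|\le a^3/2$.*

*Proof.* Run the ellipsoid method with the following routine at a point $z$.

1. If $z\notin K$, or $\|z\|^2>r$, or $\|z-\bar x\|>a^3$, cut with the violated constraint.
2. If $\|z\|^2\ge r-\eta$ and $\min_{\varepsilon\le\mu\le1/a}\widetilde g_\mu(z)\le\eta$, return $z$. This minimum is computed by linear programming.
3. Otherwise cut with $\widetilde F(z)$.

Every returned point is approximate at $r$.

Suppose that $x^*$ exists, with parameter $\mu$. Put $W=(1-a^{33})x^*+a^{34}K$. Both $x^*$ and $aK$ lie in $\{y\in K:\|y\|^2\le r\}$, so $W$ does too. All points of $W$ are within distance $a^{33}$ of $x^*$. Hence the cuts of step 1 are valid.

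Testing $g_\mu(x^*)=0$ with $y=0$ gives

$$\|x^*\|\ge\langle F(x^*),-x^*\rangle\ge\mu r\ge100a^3. \tag{10}$$

In particular $\mu\le1/a$. If $z$ passes step 1 and $\|z-x^*\|\le a^{14}$, then $\|z\|^2\ge r-\eta$ and $\widetilde g_\mu(z)\le2(1+1/a)a^{14}+\sigma\le\eta$, so $z$ is returned.

In step 3 we therefore have $\|z-x^*\|>a^{14}$, and (9) gives $\langle F(x^*),z-x^*\rangle\ge50a^{29}$. Thus $\langle F(y),z-y\rangle>0$ for all $y\in K$ within distance $a^{29}$ of $x^*$. By pseudomonotonicity,

$$\langle F(z),y-z\rangle<0\qquad\forall y\in K\text{ with }\|y-x^*\|\le a^{29}. \tag{11}$$

It remains to show that the error cannot spoil this cut. Since $\|z-x^*\|\le3a^3/2$, inequality (10) gives $\langle F(z),-z\rangle\ge a^3$. Taking $y=(1-a^{29})x^*$ in (11), we obtain

$$(1-a^{29})\langle F(z),z-x^*\rangle>a^{29}\langle F(z),-z\rangle\ge a^{32}.$$

Consequently $\langle\widetilde F(z),z-y\rangle\ge a^{32}-a^{33}-\sigma>0$ for $y\in W$.

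The volume of $W$ is $a^{34n}\operatorname{vol}K$, so Proposition 2.5 gives a polynomial time bound. On arbitrary input we declare failure if this bound is exceeded or a cut vector is zero. ■

**Theorem 3.7.** *TIK with $M=I$ is polynomial-time equivalent to LINE, and so is its restriction to $n=2$. Moreover, TIK with $M=I$ can be solved in time polynomial in the input length, $1/\varepsilon$ and $1/\delta$.*

*Proof.* In view of Theorem 3.4, the equivalence follows once we reduce TIK to LINE.

*The first point.* The operator $(F+2I)/3$ is monotone and satisfies (A₂). Proposition 2.6, with tolerance $\eta/3$, gives $z^0\in K$ with $\widetilde g_2(z^0)\le\eta$. If $\|z^0\|\le\delta/4$, then $\widetilde g_\varepsilon(z^0)\le\eta+2\|z^0\|\le\delta$ and we are done.

Otherwise $z^0$ is approximate at $r_0:=\|z^0\|^2\ge a^2$. Associate with level $i$ the number $r_i=r_0+i\eta$. There may be many approximate points at $r_i$, and we must extract from them a single verifiable label.

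*The labels.* We use shifted grids, as in [3]. For $j=0,\dots,n$, let grid $j$ be the partition of $\mathbb R^n$ into half-open cubes of side $a^4$, shifted by $\frac{ja^4}{n+1}(1,\dots,1)$. A given coordinate of a point is closer than $a^4/(2n+2)$ to a cell boundary for at most one $j$. So every point lies, in some grid, at distance at least $a^4/(2n+2)\ge25a^5$ from the boundary of its cell.

Call a cell with centre $\bar x$ *accepted at level $i$* if $\mathcal A(r_i,\bar x)$ returns a point whose closed $2a^5$-neighbourhood lies in the cell. This property is decidable in polynomial time. Declare level $i$ occupied if it has an accepted cell.

By Lemma 3.5 a), a cell accepted at level $i$ contains every point that is approximate at some $r_{i'}$ with $|i-i'|\le1$. In particular each grid has at most one accepted cell. Let $v_i$ be the accepted cell with the least grid index.

Given an approximate point at level $i-1$, $i$ or $i+1$, we can decide whether level $i$ is occupied and compute $v_i$, by testing the $n+1$ cells that contain the point. An accepted cell supplies such a point through $\mathcal A$. This gives polynomial-size circuits $V,S,P$. Take $N$ polynomially large, so that $N$ bits describe any cell meeting $K$ and $r_T>1+\eta$. Then level $T$ is vacant.

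*The ends.* Suppose that $x^*$ is exact at $r_i$. Choose a cell containing $x^*$ at distance at least $25a^5$ from its boundary. Its centre is within $\sqrt n\,a^4/2\le a^3/2$ of $x^*$. By Lemmas 3.6 and 3.5 a), the procedure returns a point within $a^5$ of $x^*$, so the cell is accepted. Hence there is no exact point at a vacant level.

If level $0$ is vacant, Lemma 3.5 b) shows that $z^0$ solves TIK. Otherwise we compute $v_0$ from $z^0$ and have an instance of LINE. At any end, the procedure supplies an approximate point $z$ next to a vacant level. Lemma 3.5 b) gives $\widetilde g_\varepsilon(z)\le\delta/2+\sigma\le\delta$.

Finally, an occupied level has $r_i\le1+\eta$. Following $S$ from level $0$ therefore reaches an end within $1/\eta+2$ steps, which proves the last assertion. ■

The point $\bar x$ in Lemma 3.6 serves only to keep the queries where $F$ is much larger than the error. If the error is relative, it is not needed.

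**Theorem 3.8.** *Assume (A₁) and (A₂). Suppose that for rational $z\in K$ and any positive integer $p$, a rational vector within $2^{-p}\|F(z)\|$ of $F(z)$ can be computed in time polynomial in $p$ and the length of $z$. Then, for rational $\varepsilon,\delta\in(0,1]$, a point $x\in K$ with $g_\varepsilon(x)\le\delta$ can be found in polynomial time.*

*Proof.* Remove the test involving $\bar x$ from Lemma 3.6. If a point $x^*$ is exact at $r$, inequality (11) still holds in step 3, and in particular $F(z)\ne0$.

The set $W$ contains a ball of a known radius $b$, with $\log(1/b)$ polynomially bounded. On the concentric ball of radius $b/2$, inequality (11) gives $\langle F(z),y-z\rangle\le-\frac b2\|F(z)\|$. Values with relative error at most $\min\{b/2,a^{33}\}$ therefore give valid cuts for that ball. So the procedure succeeds whenever an exact point exists.

Compute $z^0$ as in Theorem 3.7, and return it if $\|z^0\|\le\delta/4$. Otherwise maintain levels $i<j$ such that an approximate point at $r_i$ is known and no point is exact at $r_j$. Start with $i=0$ and $j=T$. Run the procedure at the middle level, which replaces $i$ on success and $j$ on failure. After at most $N$ steps we have $j=i+1$, and Lemma 3.5 b) applies. ■

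### 3.3. Other strongly monotone regularizers

For $M=I$ the squared norm increases by at least $4/Q$ at each step of a chain, so a chain has $O(Q)$ points. A skew part in $M$ permits exponentially long chains. For even $n$, identify $\mathbb R^n$ with $\mathbb C^{n/2}$ and let $J$ be multiplication by $\mathrm i=\sqrt{-1}$.

**Theorem 3.9.** *Consider $M=I+4\theta J$ with an integer $\theta\ge2$, the cube $K=[-\frac1{2n},\frac1{2n}]^n$, and $\delta=\varepsilon^3$.*

a) *LINE reduces to TIK on a family of such instances in which $\theta$ and $1/\varepsilon$ are bounded by a polynomial in $n$. For the same parameters and every $\sigma>0$, every method in the oracle model needs $2^{\Omega(n^{1/6})}$ evaluations.*

b) *For each fixed $\theta$ there are arbitrarily small $\varepsilon$, with dimensions $n=O(\log^6(1/\varepsilon))$, such that at least $\varepsilon^{-\theta/60}$ evaluations are needed for every $\sigma>0$.*

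*Proof.* Let $N\ge\theta$. We construct an encoding with $B=1$. The skew form will compare two levels at their first differing bit. To keep the dimension small we represent prefixes by their residues modulo primes, a standard device in communication complexity [14].

Let $q=2N^2$, and let $p_1,\dots,p_q$ be the first $q$ primes. For an integer $b\in[0,2^N)$, let $E(b)\in\{0,1\}^{p_1+\dots+p_q}$ be the concatenation of the indicator vectors of its residues. A nonzero integer of modulus less than $2^N$ has fewer than $N$ distinct prime factors. Hence

$$\|E(b)\|^2=q,\qquad0\le\langle E(b),E(b')\rangle<N\quad(b\ne b').$$

Write a level $i$ in binary as $i_1\dots i_N$, most significant bit first. Let $b_k(i)$ be the integer formed by its first $k-1$ bits. Put $\lambda=1-1/\theta$. The vector $y^i$ consists of the $N$ blocks

$$\lambda^k\,\mathrm i^{\,i_k}E(b_k(i)),\qquad k=1,\dots,N,$$

followed by two registers of $2N$ coordinates. Register $i\bmod2$ holds the bits of $(i,v_i)$ multiplied by $\lambda^N$, and the other is zero. The real dimension satisfies $8N\le n=O(N^6)$, so $\|M\|\le5\theta\le n$.

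Let $i<j$ first differ in bit $l$. The registers are real and do not contribute to the skew form. Therefore

$$\langle Jy^i,y^j\rangle=\sum_{k=1}^N\lambda^{2k}(j_k-i_k)\langle E(b_k(i)),E(b_k(j))\rangle\ge\lambda^{2l}(q-N^2)=\frac q2\lambda^{2l}.$$

All real coordinates are nonnegative, and the blocks before $l$ agree. Thus

$$\langle y^i,y^j-y^i\rangle\ge-q\sum_{k\ge l}\lambda^{2k}-2N\lambda^{2N}\ge-q(\theta+1)\lambda^{2l}.$$

Combining these estimates gives

$$\langle My^i,y^j-y^i\rangle\ge q(\theta-1)\lambda^{2l}\ge\lambda^{2N}.$$

Also $\|y^0\|^2\ge\lambda^{2N}$. Hence the points $x^{i+1}=y^i/(2n)$ form a chain for

$$Q=\lceil8n^2\theta\lambda^{-2N}\rceil,$$

and (E₁) holds.

At any point of leg $i$, one register holds the bits of $(i,v_i)$ or of $(i+1,v_{i+1})$, multiplied by a number at least $\lambda^N/(4n)$. Since $1/Q<\lambda^N/(8n)$, comparing the real parts of its entries with $\lambda^N/(8n)$ recovers these bits from any point within distance $1/Q$. This gives (E₂), and Proposition 3.3 applies.

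We have $e^{2N/\theta}\le\lambda^{-2N}\le2^{4N/\theta}$. The choice $\theta=N$ gives $Q=O(n^3)$ and proves a). For fixed $\theta$ and large $N$ we have $Q\le2^{5N/\theta}$, so $\varepsilon^{-\theta/60}\le2^{5N/6}\le2^N/40$. Also $N=O(\log(1/\varepsilon))$, which proves b). ■

**Remark 3.10.** The hard pseudomonotone operators are smaller than the error away from a thin tube. The oracle in Proposition 3.3 returns the exact values of the quasimonotone operator $F_0$. Hence, for Lipschitz quasimonotone operators, the bounds on evaluations in Theorems 3.4 and 3.9 hold even with exact data. We make no claim about pseudomonotone operators with exact data when $M\ne I$. The numerical exponents have not been optimized.

### 3.4. Application to equilibrium problems

Let $f$ be pseudomonotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$. Suppose that each $f(x,\cdot)$ is convex and differentiable, and put $F(x)=\nabla_yf(x,y)|_{y=x}$. Then

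$$f(x,y)\ge\langle F(x),y-x\rangle\quad\forall x,y\in K. \tag{12}$$

If $\langle F(x),y-x\rangle\ge0$, then $f(x,y)\ge0$, and so $\langle F(y),x-y\rangle\le f(y,x)\le0$. Thus $F$ is pseudomonotone.

**Corollary 3.11.** *Consider the bifunctions above for which $K$ and $F$ satisfy (A₁) and (A₂), and let $M=I$.*

a) *If $F$ is given by a circuit with absolute error at most $(\varepsilon\delta/200n)^{33}$, then finding a $\delta$-solution of (2) is polynomial-time equivalent to LINE.*

b) *If $F$ is available with relative precision as in Theorem 3.8, then a $\delta$-solution of (2) can be found in polynomial time.*

*Proof.* By (12), a point with $g_\varepsilon(x)\le\delta$ is a $\delta$-solution of (2). Theorem 3.7, applied with tolerance $\delta/2$, gives the reduction to LINE, and Theorem 3.8 gives b). For the reverse reduction take $f(x,y)=\langle F(x),y-x\rangle$ in the construction of Theorem 3.4. Every $\delta$-solution of (2) then satisfies the hypothesis of Lemma 3.2 b). ■

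The lower bound also applies to a single proximal step with a fixed parameter.

**Corollary 3.12.** *Fix $c>0$ and $K=[-\frac14,\frac14]^2$. There are arbitrarily large $L$ with the following property. For $L$-Lipschitz pseudomonotone variational inequalities on $K$, with any positive absolute error level, computing the first proximal iterate from $x^0=0$, with parameter $c$ and tolerance $c^3/L^2$, requires at least $(L/c)^{1/50}$ evaluations in the worst case.*

*Proof.* Multiply the subproblems of Theorem 3.4 b) by $L=c/\varepsilon$. ■
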